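\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[A short proof of approximate controllability]{A Short Proof of
Approximate Controllability for Impulsive Neutral Integro-Differential
Equations with Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate controllability; neutral integro-differential equations;
impulsive systems; resolvent family; Schauder's theorem}
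\subjclass[2020]{93B05, 34K30, 45J05, 47H10}

\begin{abstract}
We give a short proof of a theorem of Gupta and Dabas on semilinear impulsive
neutral integro-differential equations, with controls acting in the equation
and in the jumps. Under the standard conditions for an analytic resolvent
family, it says that approximate controllability passes from the linear system
to the semilinear one, provided the principal operator has compact resolvent
and the nonlinearity is an integrably bounded Carath\'eodory map. We average
finitely many controls of the linear system and apply Schauder's theorem once.
The proof needs no regularized feedback, no weak compactness and no geometry of
the state space, which may be any Banach space.
\end{abstract}

\maketitle

\section{\textbf{Introduction}}

In a material with fading memory, internal energy and heat flux depend on past
temperatures. The models of Gurtin and Pipkin \cite{GP} and Nunziato \cite{Nu},
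analysed in the linear case by Lunardi \cite{Lu}, therefore lead to
integro-differential equations of neutral type. Dos Santos, Henr\'iquez and
Hern\'andez \cite{DHH} constructed a resolvent family for such equations, and
Arora and Nandakumaran \cite{AN} used it to study approximate controllability.

Gupta and Dabas \cite{GD} added controlled impulses, of the kind treated in
Hilbert spaces in \cite{Ma24,AM}. On $J=[0,b]$, with
$0=t_0<t_1<\dots<t_m<t_{m+1}=b$, their system is
\begin{equation}\label{P}
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\Big[x(t)+\int_{-\infty}^t\mathrm G(t-s)x(s)\dd s\Big]
&=\mathrm Ax(t)+\int_{-\infty}^t\mathrm N(t-s)x(s)\dd s\\
&\qquad+\mathrm Bu(t)+f(t,x_t),\qquad t\in J\setminus\{t_1,\dots,t_m\},\\
x(t_k^+)-x(t_k)&=\mathrm D_kx(t_k)+\mathrm E_kv_k,\qquad k=1,\dots,m,\\
x_0&=\psi\in\mathfrak B.
\end{aligned}
\end{equation}
The state lies in a real Banach space $\X$, and $x_t(\theta)=x(t+\theta)$,
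$\theta\le0$, is its history, an element of a phase space $\mathfrak B$. The
operators $\mathrm A$ and $\mathrm N(t)$ are closed, while
$\mathrm G(t),\mathrm D_k\in\mathcal L(\X)$ and
$\mathrm B,\mathrm E_k\in\mathcal L(\U;\X)$ for a Hilbert space $\U$. A control
is a pair
\[
w=(u,v)\in\W:=L^2(J;\U)\times\U^m .
\]

The main result of \cite{GD}, Theorem 3.2 there, concerns a separable reflexive
$\X$ with uniformly convex dual. It states that \eqref{P} is approximately
controllable if the linear system satisfies a Gramian condition, $\mathrm A$
has compact resolvent, and $f$ is an integrably bounded Carath\'eodory map.
The proof follows the regularization method of Mahmudov \cite{Ma03}. A feedback
is built from the nonlinear operator
$(\alpha\mathrm I+\mathrm M\mathrm M^*\mathscr J)^{-1}$, where $\mathrm M$ is
the control-to-endpoint map and $\mathscr J$ is the duality mapping. One proves
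continuity of this operator, finds an invariant ball, and solves the closed
loop for each $\alpha>0$. One then lets $\alpha\to0$, using the Dunford--Pettis
theorem and a convergence theorem from \cite{Ma03}. The recent work of Jindal,
Arora and Mohan \cite{JAM} on neutral inclusions also builds its controls from
the duality mapping. A different method corrects the trajectory on a short final
interval; see \cite{HP} for a recent finite-dimensional version. It requires
controllability on such intervals, which is not available here, since the
Gramian condition can hold with $\mathrm B=0$.

We prove the theorem of \cite{GD} as follows. Whatever the control, the part of
the trajectory produced by $\psi$ and $f$ lies in one fixed compact convex set
$K$. By compactness, finitely many controls of the linear system suffice to
bring every endpoint from $K$ within $\epsilon$ of the target. A weighted
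average of these controls depends continuously on the point of $K$, and
Schauder's theorem gives the solution. The accuracy is built in before the
fixed point is taken, so there is no limit to pass to, and no estimate on the
size of the control is needed. The impulses are absorbed into one bounded
linear operator, so their product formulas never appear.

The ingredients have a history. Treating the nonlinearity as an unknown
forcing term, choosing a control for it, and closing the loop by compactness
and a fixed point goes back to Seidman \cite{Se} and Naito and Seidman
\cite{NS}. A fixed point on a set of integrably bounded forcing terms is also
used in \cite{JAM}. Our weights are those of the classical Schauder projection.
What we contribute is a direct and complete argument for \eqref{P}. Besides
standard functional analysis, it quotes only the construction of the linear
resolvent family. In particular, all the compactness it needs is proved below.

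\section{\textbf{Preliminaries}}

As in \cite{GD}, we assume throughout that $\mathrm A,\mathrm G,\mathrm N$
satisfy conditions (Cd1)--(Cd4) of \cite{AN}. These ask that $\mathrm A$
generate an analytic semigroup and that the Laplace transforms
$\widehat{\mathrm G},\widehat{\mathrm N}$ extend to a sector with suitable
bounds. We use them only through the following construction from \cite{DHH},
restated in \cite[Lemma 2.2, Theorem 2.4 and Lemma 2.5]{AN}.

There are $r,C>0$ and $\vartheta\in(\pi/2,\pi)$ with the following properties.
Let $\Gamma$ be the contour formed by the rays
$\{\rho e^{\pm i\vartheta}:\rho\ge r\}$ and the arc
$\{re^{i\phi}:|\phi|\le\vartheta\}$, oriented upwards. On the complexification
of $\X$, the operator
\[
\widehat\R(\lambda)=\big(\lambda\mathrm I+\lambda\widehat{\mathrm G}(\lambda)
-\mathrm A-\widehat{\mathrm N}(\lambda)\big)^{-1}
\]
is bounded, has range in $D(\mathrm A)$, is analytic near $\Gamma$, and
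satisfies $\|\widehat\R(\lambda)\|\le C/|\lambda|$ on $\Gamma$. The
\emph{resolvent family} is given by
\begin{equation}\label{contour}
\R(0)=\mathrm I,\qquad
\R(t)=\frac1{2\pi i}\int_\Gamma e^{\lambda t}\,\widehat\R(\lambda)\dd\lambda
\quad(t>0).
\end{equation}
It is strongly continuous on $[0,\infty)$, and
$M_\R:=\sup_{t\in J}\|\R(t)\|<\infty$.

The next fact is known (\cite[Lemma 3.11]{DHH}, \cite[Lemma 2.8]{AN}). We
include its proof.

\begin{lem}\label{lem:R}
Suppose that $(\alpha_0\mathrm I-\mathrm A)^{-1}$ is compact for some
$\alpha_0\in\rho(\mathrm A)$. Then $\R(t)$ is compact for $t>0$, and $\R$ is
continuous in operator norm on $(0,\infty)$.
\end{lem}

\begin{proof}
The operator $(\alpha_0\mathrm I-\mathrm A)\widehat\R(\lambda)$ is closed and
everywhere defined, hence bounded. Multiplying it by
$(\alpha_0\mathrm I-\mathrm A)^{-1}$ shows that $\widehat\R(\lambda)$ is
compact. On the rays, $|e^{\lambda t}|=e^{-t|\lambda||\cos\vartheta|}$. So the
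integral \eqref{contour} converges in operator norm, locally uniformly in
$t>0$, and both claims follow.
\end{proof}

\subsection{Phase space and mild solutions}

Put $J_0=[0,t_1]$ and $J_k=(t_k,t_{k+1}]$ for $1\le k\le m$. Let $\PC$ be the
Banach space of maps $x:J\to\X$ that are continuous on each $J_k$ and have
right limits at each $t_k$, with the supremum norm. We identify it with
$\prod_{k=0}^mC([t_k,t_{k+1}];\X)$. Given $\psi\in\mathfrak B$, let
$\PC_\psi=\{x\in\PC:x(0)=\psi(0)\}$, and extend each $x\in\PC_\psi$ by $\psi$
to negative times.

The phase space $\mathfrak B$ is a seminormed space of maps
$(-\infty,0]\to\X$. We need only the following consequence of the axioms
(A1) and (A2) of \cite{GD}.
\begin{enumerate}
\item[(A)] For $x\in\PC_\psi$, the map $t\mapsto x_t$ takes $J$ into
$\mathfrak B$ and is strongly measurable. There is a constant $\Lambda$ such
that $\|x_t-y_t\|_{\mathfrak B}\le\Lambda\|x-y\|_{\PC}$ for $x,y\in\PC_\psi$
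and $t\in J$.
\end{enumerate}
We ask for measurability of $t\mapsto x_t$ rather than continuity, because
continuity would exclude jumps whenever $\|\phi\|_{\mathfrak B}$ controls
$\|\phi(0)\|$. The history also enters through
\[
f_1(t)=-\int_{-\infty}^0\mathrm G(t-s)\psi(s)\dd s,\qquad
f_2(t)=\int_{-\infty}^0\mathrm N(t-s)\psi(s)\dd s .
\]
As the notion of mild solution in \cite{GD} requires, we always consider
histories for which $f_1$ is differentiable and $f_1',f_2\in L^1(J;\X)$.

For $(\xi,g,v)\in\X\times L^1(J;\X)\times\U^m$, define $x=S(\xi,g,v)$
successively on $J_0,\dots,J_m$ by
\begin{equation}\label{S}
\begin{gathered}
x(t)=\R(t-t_k)\xi_k+\int_{t_k}^t\R(t-s)g(s)\dd s\qquad(t\in J_k),\\
\xi_0=\xi,\qquad \xi_k=(\mathrm I+\mathrm D_k)x(t_k)+\mathrm E_kv_k\quad(k\ge1).
\end{gathered}
\end{equation}
Strong continuity of $\R$ gives $x\in\PC$. Since
$\|x(t)\|\le M_\R(\|\xi_k\|+\|g\|_{L^1})$ on $J_k$, induction on $k$ shows that
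$S$ is a bounded linear operator into $\PC$.

\begin{definition}\label{def:mild}
A \emph{mild solution} of \eqref{P} with control $w=(u,v)$ is a function
$x\in\PC_\psi$ such that
\[
x=S\big(\psi(0),\,\mathrm Bu+F(x)+f_1'+f_2,\,v\big),
\qquad\text{where }F(x)(s):=f(s,x_s).
\]
\end{definition}

This is the definition of \cite{GD}, where the recursion for
$\xi_k=x(t_k^+)$ is written out as a sum of products. Set
\[
p=S(\psi(0),f_1'+f_2,0),\qquad Lw=S(0,\mathrm Bu,v),\qquad Vg=S(0,g,0).
\]
Then $L:\W\to\PC$ and $V:L^1(J;\X)\to\PC$ are bounded and linear, and $Lw$ and
$Vg$ vanish at $t=0$. By linearity, $x$ is a mild solution with control $w$
exactly when
\begin{equation}\label{mild}
x=p+Lw+VF(x).
\end{equation}

\begin{definition}
System \eqref{P} is \emph{approximately controllable} on $J$ if, for every
history $\psi$ as above, every $h\in\X$ and every $\epsilon>0$, there are a
control $w\in\W$ and a mild solution $x$ with that control such that
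$\|x(b)-h\|\le\epsilon$.
\end{definition}

This is the property established in \cite{GD}. There too the vectors $v_k$ are
chosen as part of the control, and mild solutions are not asserted to be unique.

\subsection{Controllability of the linear system}

The control-to-endpoint map of the linear system is
\[
\mathrm M:\W\to\X,\qquad \mathrm Mw=(Lw)(b).
\]
In the setting of \cite{GD}, $\X$ is separable and reflexive with uniformly
convex dual, and $\mathscr J:\X\to\X^*$ is the duality mapping. The Gramian
$\mathrm M\mathrm M^*$ is written there as
$\Theta_0^{t_m}+\Gamma_{t_m}^b+\widetilde\Theta_0^{t_m}+\widetilde\Gamma_{t_m}^b$.
The controllability hypothesis concerns the solution $x_\alpha(y)$ of
\begin{equation}\label{reg}
\alpha x_\alpha+\mathrm M\mathrm M^*\mathscr J[x_\alpha]=\alpha y
\qquad(\alpha>0,\ y\in\X).
\end{equation}

\begin{lem}\label{lem:dense}
If $x_\alpha(y)\to0$ as $\alpha\to0^+$ for every $y\in\X$, then $\mathrm M$
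has dense range.
\end{lem}

\begin{proof}
By \eqref{reg},
$y-x_\alpha(y)=\mathrm M\big(\alpha^{-1}\mathrm M^*\mathscr J[x_\alpha(y)]\big)$
lies in the range of $\mathrm M$, and it tends to $y$.
\end{proof}

\section{\textbf{Approximate controllability of semilinear systems}}

The hypotheses of \cite{GD} are the following.
\begin{enumerate}
\item[(H1)] For every $y\in\X$, the solution of \eqref{reg} satisfies
$x_\alpha(y)\to0$ as $\alpha\to0^+$.
\item[(H2)] The operator $(\alpha_0\mathrm I-\mathrm A)^{-1}$ is compact for
some $\alpha_0\in\rho(\mathrm A)$.
\item[(H3)] For $f:J\times\mathfrak B\to\X$, the map $f(t,\cdot)$ is continuous
for a.e.\ $t$, and $f(\cdot,\phi)$ is strongly measurable for every $\phi$.
There is $\gamma\in L^1(J)$ such that $\|f(t,\phi)\|\le\gamma(t)$ for a.e.\ $t$
and all $\phi$.
\end{enumerate}
Adding $1$ to $\gamma$, we may suppose $\gamma>0$. Let
\[
Q=\{g\in L^1(J;\X):\|g(s)\|\le\gamma(s)\text{ a.e.}\},\qquad
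K=\overline{p+V(Q)}\subset\PC_\psi .
\]
Under (A) and (H3), \emph{$F$ maps $\PC_\psi$ continuously into $Q$}. Indeed,
approximating $s\mapsto x_s$ by simple functions shows that $F(x)$ is strongly
measurable. If $x^n\to x$ in $\PC_\psi$, then $x^n_s\to x_s$ for each $s$, so
$F(x^n)\to F(x)$ in $L^1$ by dominated convergence.

The following lemma is our only compactness argument. For a version without
impulses, see \cite[Lemma 2.11]{AN}.

\begin{lem}\label{lem:K}
Under \textnormal{(H2)}, the set $K$ is nonempty, convex and compact.
\end{lem}

\begin{proof}
The set $Q$ is nonempty and convex, so it suffices to show that $V(Q)$ is
relatively compact.

Consider first the convolutions $(\R*g)(t)=\int_0^t\R(t-s)g(s)\dd s$ for
$g\in Q$. Put $\R(\tau)=0$ for $\tau<0$, and write
\[
(\R*g)(t)=\int_JH_t(s)e(s)\dd s,\qquad
H_t(s)=\gamma(s)\R(t-s),\qquad e=g/\gamma,
\]
so that $\|e(s)\|\le1$ a.e. Let $\mathcal L_c(\X)$ be the Banach space of
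compact operators. By Lemma \ref{lem:R} and the bound
$\|H_t(s)\|\le M_\R\gamma(s)$, we have $H_t\in L^1(J;\mathcal L_c(\X))$, and
$t\mapsto H_t$ is continuous into this space by dominated convergence. Hence
the functions $\R*g$, $g\in Q$, are equicontinuous. Now fix $t\in J$ and
$\delta>0$, and choose a simple function $\sum_j\mathbf 1_{I_j}C_j$, with each
$C_j$ compact, within $\delta$ of $H_t$ in $L^1$. Then $(\R*g)(t)$ is within
$\delta$ of $\sum_jC_j\int_{I_j}e(s)\dd s$, which stays in a compact set as $g$
varies. Thus $\{(\R*g)(t):g\in Q\}$ is totally bounded. By the
Arzel\`a--Ascoli theorem, $\R*Q$ is relatively compact in $C(J;\X)$.

By \eqref{S}, on $J_k$ we have
\[
Vg=\R(\cdot-t_k)\xi_k+\R*\big(\mathbf 1_{(t_k,b]}\,g\big),\qquad
\xi_0=0,\quad\xi_k=(\mathrm I+\mathrm D_k)(Vg)(t_k).
\]
Here $\mathbf 1_{(t_k,b]}\,g\in Q$, and $\xi\mapsto\R(\cdot-t_k)\xi$ is bounded
from $\X$ to $C([t_k,t_{k+1}];\X)$. So $V(Q)$ is relatively compact on $J_0$.
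If it is so on $J_{k-1}$, then $\xi_k$ stays in a compact set, and $V(Q)$ is
relatively compact on $J_k$. Induction completes the proof.
\end{proof}

We now solve \eqref{P} under an arbitrary continuous feedback. Recall
Schauder's theorem \cite{Sch}: a continuous self-map of a nonempty compact
convex subset of a Banach space has a fixed point.

\begin{thm}\label{thm:exist}
Assume \textnormal{(H2)} and \textnormal{(H3)}. For every continuous map
$c:K\to\W$ there is $z\in K$ such that $x=z+Lc(z)$ is a mild solution of
\eqref{P} with control $c(z)$.
\end{thm}

\begin{proof}
For $z\in K$ we have $z+Lc(z)\in\PC_\psi$. The map
\[
z\longmapsto p+VF\big(z+Lc(z)\big)
\]
is therefore defined and continuous on $K$, with values in
$p+V(Q)\subset K$. By Lemma \ref{lem:K} and Schauder's theorem, it has a fixed
point $z$. Then $x=z+Lc(z)$ satisfies $x=p+Lc(z)+VF(x)$, which is \eqref{mild}.
\end{proof}

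It remains to choose a feedback that reaches the target.

\begin{thm}\label{thm:main}
If \textnormal{(H1)--(H3)} hold, then \eqref{P} is approximately controllable
on $J$. The same is true in any Banach space $\X$ if \textnormal{(H1)} is
replaced by the assumption that $\mathrm M$ has dense range.
\end{thm}

\begin{proof}
By Lemma \ref{lem:dense}, it is enough to prove the second statement. Fix
$\psi$, $h$ and $\epsilon$. Since $\mathrm M$ has dense range, the relatively
open sets
\[
\{z\in K:\|z(b)+\mathrm Mw-h\|<\epsilon\},\qquad w\in\W,
\]
cover $K$. Choose $w_1,\dots,w_n$ giving a finite subcover, and define
\[
\lambda_i(z)=\max\big\{0,\ \epsilon-\|z(b)+\mathrm Mw_i-h\|\big\},\qquad
c(z)=\frac{\sum_i\lambda_i(z)\,w_i}{\sum_i\lambda_i(z)} .
\]
The denominator is positive on $K$, so $c:K\to\W$ is continuous. Moreover,
$c(z)$ is a convex combination of those $w_i$ for which
$\|z(b)+\mathrm Mw_i-h\|<\epsilon$. Hence
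\[
\|z(b)+\mathrm Mc(z)-h\|<\epsilon\qquad\text{for every }z\in K.
\]
The mild solution $x=z+Lc(z)$ given by Theorem \ref{thm:exist} has
$x(b)=z(b)+\mathrm Mc(z)$. Therefore $\|x(b)-h\|<\epsilon$.
\end{proof}

\begin{rem}
Although we did not need it, Theorem \ref{thm:exist} also covers the
regularized feedback behind the existence theorem of \cite{GD}. In the setting
of \eqref{reg}, this is $c(z)=c_\alpha(h-z(b))$ with
$c_\alpha(y)=\alpha^{-1}\mathrm M^*\mathscr J[x_\alpha(y)]$. At the fixed
point, $h-z(b)$ is the vector called $\sigma(x(\cdot))$ in \cite{GD}. To see
that $c_\alpha$ is continuous, pair \eqref{reg} with $\mathscr J[x_\alpha]$ to
get $\|x_\alpha(y)\|\le\|y\|$. Then subtract the equations for $y$ and $y'$,
and pair with $\mathscr J[x_\alpha(y)]-\mathscr J[x_\alpha(y')]$. Since
$\mathscr J$ is monotone,
\[
\alpha\|c_\alpha(y)-c_\alpha(y')\|^2\le\|y-y'\|\,\big(\|y\|+\|y'\|\big).
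\]
\end{rem}

\section{\textbf{Application}}

Let $\kappa,\mu\ge1$. For $\zeta\in(0,\pi)$, consider the heat equation with
memory
\begin{equation}\label{ex}
\begin{aligned}
\frac{\partial}{\partial t}\Big[x(t,\zeta)
+\int_{-\infty}^te^{-\kappa(t-s)}x(s,\zeta)\dd s\Big]
&=\frac{\partial^2x}{\partial\zeta^2}(t,\zeta)
+\int_{-\infty}^te^{-\mu(t-s)}x(s,\zeta)\dd s\\
&\quad+(\mathrm Bu(t))(\zeta)
+\sin\Big(\int_{-\infty}^te^{-(t-s)}x(s,\zeta)\dd s\Big),
\end{aligned}
\end{equation}
with Dirichlet boundary conditions and with jumps as in \eqref{P}, for any
bounded $\mathrm D_k,\mathrm E_k$. Take $\X=L^q(0,\pi)$ with $1\le q<\infty$,
and $\U=L^2(0,\pi)$. Let $\mathrm B\in\mathcal L(\U;\X)$ have dense range, as
the Dirichlet Green operator does. Let $\mathfrak B$ consist of the strongly
measurable $\phi:(-\infty,0]\to\X$ with
\[
\|\phi\|_{\mathfrak B}=\|\phi(0)\|
+\int_{-\infty}^0e^\theta\|\phi(\theta)\|\dd\theta<\infty .
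\]
Then (A) holds with $\Lambda=2$, and $f_1,f_2$ are smooth for every
$\psi\in\mathfrak B$.

The Dirichlet Laplacian $\mathrm A$ generates a bounded analytic semigroup and
has compact resolvent, so (Cd1) and (H2) hold. The transforms
$\widehat{\mathrm G}(\lambda)=(\lambda+\kappa)^{-1}\mathrm I$ and
$\widehat{\mathrm N}(\lambda)=(\lambda+\mu)^{-1}\mathrm I$ are analytic, with
norms $O((1+|\lambda|)^{-1})$, on each sector $|\arg\lambda|<\nu<\pi$. This
gives (Cd2)--(Cd4), with $D(\mathrm A^2)$ as the dense subspace in (Cd4). The
nonlinearity is Lipschitz on $\mathfrak B$ and bounded by $\pi^{1/q}$, which
gives (H3). Finally, for $a\in\U$ and $0<\delta<b-t_m$,
\[
\mathrm M\big(\delta^{-1}\mathbf 1_{(b-\delta,b]}\,a,\ 0\big)
=\frac1\delta\int_0^\delta\R(s)\mathrm Ba\dd s\longrightarrow\mathrm Ba
\qquad(\delta\to0^+).
\]
So $\mathrm M$ has dense range, and \eqref{ex} is approximately controllable by
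Theorem \ref{thm:main}. This includes the nonreflexive case $q=1$.

\section{\textbf{Concluding remarks and future scope}}

The theorem of Gupta and Dabas follows from the compactness of one set, a
finite cover of that set, and one fixed point. The controls $w_1,\dots,w_n$
depend on $f$ only through $\gamma$, and they may be taken from any dense
subset of $\W$.

We have kept the mild solution of \cite{GD}, which restarts $\R$ at each
impulse. Since $\R$ need not be a semigroup, one may prefer to carry the memory
across the jumps and replace \eqref{S} by
\[
x(t)=\R(t)\xi+(\R*g)(t)
+\sum_{0<t_k<t}\R(t-t_k)\big(\mathrm D_kx(t_k)+\mathrm E_kv_k\big).
\]
This again defines a bounded linear operator, and the induction in Lemma
\ref{lem:K} applies to it. Theorems \ref{thm:exist} and \ref{thm:main}
therefore hold for this notion of solution too, with $\mathrm M$ defined from
the new formula.

The uniform bound in (H3) is what allows $K$ to be fixed before the controls
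are chosen. Unbounded nonlinearities are not covered by this argument and would
need a further idea.

\end{document}
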